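# Uniqueness and a Globally Convergent Algorithm for Stochastic Dynamic User Equilibria with Exact Flow Propagation and Slowly Varying Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic user equilibrium with affine volume-delay links and exact flow propagation, on arbitrary networks with any number of origins and destinations. The route travel time operator of this model is not monotone. We prove that adding a multiple of its time derivative makes it monotone, up to an arbitrarily small defect, between any slowly varying flow and any other flow with bounded rates and travel times.

We apply this inequality to logit, probit and other smooth route choice rules with any positive perception error. The demand may have any level that the network can serve with a fixed margin, but its rate of change must be below a threshold that is polynomial in the error. The equilibrium is then unique among those whose travel times are below a prescribed bound. No such bound is needed if every origin-destination pair has an uncongestible alternative. A modified cost averaging algorithm converges to the equilibrium linearly from every starting point, at a rate independent of the horizon. An example shows that uniqueness fails without perception errors, however slowly the demand varies.

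## 1. Introduction

Static traffic assignment rests on the monotonicity of route costs. Monotonicity makes the equilibrium essentially unique and lets simple algorithms find it on any network. For dynamic user equilibrium (DUE) with volume-delay links, formulation and existence are well understood (*1*, *2*). Uniqueness and convergence are not.

Ban, Liu and Ferris (*3*) formulated DUE with exact flow propagation as a link-node complementarity problem. They observed that the Jacobian of their subproblem is not positive definite, and added a small inflow term to the link travel time to stabilize it. They left open the problem of finding a convergence condition.

The difficulty is common to the field. Convergence proofs for general networks assume that the route travel time operator is monotone, pseudo-monotone or similar. Thong et al. (*4*) survey these assumptions and note that they can hardly be verified. In point queue models, monotonicity or uniqueness is known with one bottleneck per route (*5*), on unidirectional networks (*6*), and for one origin-destination (OD) pair (*7*). With several OD pairs there can be several equilibria (*8*).

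Perception errors do not by themselves remove the difficulty. The static stochastic equilibrium is unique and is found by successive averaging (*9*). Its dynamic versions (*10*, *11*) inherit the non-monotone operator. Graf, Harks and Markl (*12*) prove uniqueness on general networks by extending the flow forward in time, which requires choices to depend on the past alone. In DUE, choices depend on the travel times that will actually be experienced.

In this paper we find a replacement for monotonicity. Let $C$ be the vector of route travel times, as a function of the departure time $t$. We show that the operator to consider is $C+\lambda\,dC/dt$ with $\lambda$ large. It is monotone up to a defect of order $1/\lambda$ whenever one of the two flows compared varies slowly and both have bounded rates and travel times (Theorem 1). The network may have cycles and any number of destinations.

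Now let travelers have smooth perception errors of scale $\sigma\in(0,1]$. Let the demand stay strictly within the capacity of the network and change at rate at most $c\sigma^6$. We prove the following.

- There is exactly one equilibrium with link travel times below a prescribed, sufficiently large bound $M$. The constant $c$ depends on $M$. If each OD pair has a route of constant travel time, there is no other equilibrium at all (Theorem 2).
- Within the same class, the effect of any demand perturbation, however abrupt, decays exponentially both forward and backward in time (Theorem 2).
- An algorithm with one network loading per iteration converges linearly from every starting point. Its iteration count does not depend on the horizon (Theorem 3).

To our knowledge, these are the first results on uniqueness and global convergence for experienced-time DUE on arbitrary networks that allow small perception errors and heavy loads while placing conditions only on the data.

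The exponent 6 is not optimized, but some relation of this kind is necessary. Uniqueness fails for deterministic choice, and it can fail when the demand changes at a large multiple of the rate $\sigma$ (Proposition 1). We do not prove convergence of the relaxation method of (*3*) itself.

Several ideas come from other fields. The multiplier $1+\lambda\,d/dt$ is that of Popov's stability criterion (*13*). Bramson (*14*) used an entropy of flow rates for first-in-first-out (FIFO) queueing networks with fixed routing. Comparing an arbitrary solution with a regular one through relative entropy is the method of Dafermos (*15*). Our convergence proof uses a Bregman distance, as in mirror descent (*16*).

Section 2 gives the model. Section 3 proves the inequality and the uniqueness theorem. Section 4 treats the algorithm, Section 5 gives two examples, and Section 6 concludes.

## 2. Continuous time DUE model

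The network has finitely many links $a$, each with a free flow time $\alpha_a>0$ and a coefficient $\beta_a\ge0$. Each OD pair $w$ has a given finite set $P_w$ of routes, and a route is a sequence of distinct links. Time runs over $\mathbb R$, and a prime denotes the time derivative.

Fix $D>0$. A vector of route departure rates $h=(h_p)$, or of demand rates $d=(d_w)$, is *admissible* if its components are measurable, have compact support and take values in $[0,D]$.

### 2.1 Dynamic Network Constraints

Let $\tau_a(t)$ be the travel time on link $a$ for entry at time $t$, and put $T_a(t)=t+\tau_a(t)$. For a route $p=(a_1,\dots,a_m)$, the passage times and the route travel time are

$$\Gamma_{p,0}(t)=t,\qquad \Gamma_{p,j}=T_{a_j}\circ\Gamma_{p,j-1},\qquad C_p(t)=\Gamma_{p,m}(t)-t. \tag{1}$$

Let $q_{p,j}$ be the flow rate of route $p$ after its $j$th link. Exact flow propagation and flow conservation give the link inflow and exit rates:

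$$q_{p,j}(\Gamma_{p,j})\,\Gamma_{p,j}'=h_p,\qquad u_a=\sum_{(p,j):\,a_j=a}q_{p,j-1},\qquad v_a=\sum_{(p,j):\,a_j=a}q_{p,j}. \tag{2}$$

The travel time is affine in the link volume:

$$\tau_a=\alpha_a+\beta_ax_a,\qquad x_a(t)=\int_{T_a^{-1}(t)}^t u_a . \tag{3}$$

This is the function of (*1*), and that of (*3*) without the inflow term. The link capacity is $1/\beta_a$.

Poor intermediate flows in an algorithm can overload a link. We therefore also define a *capped loading*. Fix $M>1+\max_a\alpha_a$ and replace (3) by

$$\tau_a(t)=\alpha_a+\int_{T_a^{-1}(t)}^t(\beta_au_a-\ell_a)\le M,\qquad 0\le\ell_a\le\beta_au_a,\qquad \ell_a=0\ \text{ where }\tau_a<M. \tag{4}$$

All vehicles still propagate by (2), but those entering at the cap are only partly counted in the travel time. A solution of (1)–(3) with $\tau_a\le M$ is a capped loading with $\ell=0$.

The letters $K$ and $c$, and the constants in $O(\cdot)$, denote positive numbers that may change from line to line. Until Section 3.2 they depend only on the network with its routes, on $D$ and on $M$. They never depend on the horizon.

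**Lemma 1**

(a) Every admissible $h$ has a unique capped loading. Each $T_a$ is increasing and bi-Lipschitz, and $q_{p,j},T_a'\le K$. There are functions $\iota_a\le1$, with positive infimum and equal to 1 outside a bounded interval, such that almost everywhere

$$T_a'=\iota_a+\beta_au_a-\ell_a,\qquad \iota_a(T_a)\,T_a'=\iota_a. \tag{5}$$

If $\ell_a=0$, then $\iota_a=1-\beta_av_a$.

(b) The uncapped loading also exists and is unique. Among flows supported in a fixed interval, it is continuous from $h\in H^1$ to $\tau-\alpha\in H^2$.

**Proof.** (a) Define $\iota_a$ by $(1-\iota_a(T_a))T_a'=\beta_au_a-\ell_a$. Differentiating (4) gives the first identity in (5), and the second follows.

Start from the empty network, and suppose the loading is known up to time $t_1$. Since $\tau_a\ge\alpha_a$, all $q_{p,j}$ and $\iota_a$ are then known up to $t_1+\min_a\alpha_a$. On this step, $\tau_a'=\beta_au_a+\iota_a-1-\ell_a$ is a one-dimensional reflection problem at $M$, which has a unique solution. Almost everywhere on $\{\tau_a=M\}$ we have $T_a'=1$ and $\ell_a=\beta_au_a+\iota_a-1\le\beta_au_a$. Thus $T_a'\ge\iota_a$ throughout. The new values $\iota_a(T_a)=\iota_a/T_a'$ are therefore at most 1 and have positive infimum. The network is empty again after finitely many steps.

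Finally, $q_{p,j}(T_a)=q_{p,j-1}/T_a'$ for $a=a_j$. Almost everywhere, either $T_a'=1$, or $\beta_a>0$ and $T_a'\ge\beta_au_a$. Hence $q_{p,j}\le\max\{D,\max_{\beta_a>0}1/\beta_a\}$, and (5) bounds $T_a'$.

(b) A cap above $\max_a(\alpha_a+\beta_a\sum_p\int h_p)$ is never reached, which gives existence and uniqueness.

For continuity, use the same steps. Suppose that up to $t_1$ all $q_{p,j}$ lie in $H^1$ and depend continuously on $h$. Then the same holds for $T_a'=1+\beta_a(u_a-v_a)>0$. Composition of $H^1$ functions with $C^1$ diffeomorphisms is jointly continuous. Hence $q_{p,j}=(q_{p,j-1}/T_a')\circ T_a^{-1}$ has the same property one step further. □

We call $\iota_a$ the *idle capacity*. By (5), it is transported along the link by the same law as the vehicles.

### 2.2 DUE Condition

A traveler perceives the cost of route $p$ as $C_p(t)+\sigma\varepsilon_p$. Here $\varepsilon$ is a random vector with a fixed law and $0<\sigma\le1$. Put

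$$W_w(y)=\mathbb E\min_{p\in P_w}(y_p+\sigma\varepsilon_p).$$

**(A1)** The variable $\varepsilon^*=\max_p|\varepsilon_p|$ is integrable. For $\sigma=1$, each $W_w$ is $C^3$ with bounded second and third derivatives.

This covers logit, and probit with nonsingular covariance. The function $W_w$ is concave, and $\partial_pW_w$ is the probability of choosing $p$. By scaling, the second and third derivatives of $W_w$ are of order $\sigma^{-1}$ and $\sigma^{-2}$.

A flow $h$ is a *DUE* for the demand $d$ if its loading (1)–(3) satisfies

$$h_p(t)=d_w(t)\,\partial_pW_w(C(t)),\qquad p\in P_w. \tag{6}$$

It is a *capped DUE* if (6) holds for its capped loading. In the deterministic model, (6) is replaced by the requirement that the demand use only routes of minimum travel time.

Our capacity condition involves a fixed margin $\kappa\in(0,1]$.

**(A2)** For each $t$, the demand $d(t)$ can be split over the routes so that the resulting static link flows satisfy $\beta_af_a^*\le1-\kappa$.

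## 3. Monotonicity and uniqueness

### 3.1 The Monotonicity Inequality

Let $\|f\|_*=\sup_t\big(\int_t^{t+1}|f|^2\big)^{1/2}$. An admissible flow $\bar h\in H^1$ is *$\eta$-slow* if its loading satisfies $\bar\tau_a\le M-1$ for all $a$ and

$$\|\bar h'\|_*+\|\bar\tau'\|_*+\|\bar\tau''\|_*\le\eta. \tag{7}$$

Given $\lambda\ge2$ and $t_0\in\mathbb R$, put

$$\Lambda f=f+\lambda f',\qquad \omega(t)=e^{-|t-t_0|/\lambda^2},\qquad \langle f,g\rangle=\int\omega\,f\cdot g,\qquad \|f\|^2=\langle f,f\rangle .$$

All estimates below are uniform in $t_0$. For two flows $h$ and $\bar h$ we write $\delta h=h-\bar h$, $\delta\tau=\tau-\bar\tau$, and so on, and we set

$$\mathcal E=\|\delta\tau\|^2+\lambda\|\delta\tau'\|^2 .$$

**Theorem 1** There are constants $\lambda_0\ge 2$ and $c_0,K_0>0$, depending only on the network, $D$ and $M$, with the following property. Let $\lambda\ge\lambda_0$, let $\bar h$ be $\lambda^{-2}$-slow, and let $h$ be any admissible flow with its capped loading. Then

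$$\langle\delta h,\Lambda\,\delta C\rangle\ \ge\ c_0\,\mathcal E-\frac{K_0}{\lambda}\|\delta h\|^2. \tag{8}$$

Moreover,

$$\|\delta C\|^2\le K_0\mathcal E,\qquad \|\Lambda\,\delta C\|^2\le K_0\lambda\,\mathcal E. \tag{9}$$

**Proof.** Put $\eta=\lambda^{-2}$, which we may take as small as needed, and

$$X=\|\delta\tau\|,\quad Y=\|\delta\tau'\|,\quad Z=\|\delta h\|,\quad N=X+Y,\quad Y_1=Y+\eta N .$$

When a route is fixed, we drop its index from $\Gamma$ and $q$. Let $f_a=\sum_{p\ni a}h_p$.

*Step 1: the slow flow.* By (7), $\|\bar\tau'\|_\infty\le\eta$. Equations (1) and (2) then give, uniformly in time,

$$\bar\Gamma_j'=1+O(\eta),\qquad \|\bar\Gamma_j''\|_*+\|\bar q_j'\|_*+\|\bar\iota_a'\|_*\le K\eta,\qquad \bar q_j=\bar h_p+O(\eta).$$

Also $\bar x_a(t)=\int_t^{\bar T_a(t)}\bar v_a=\bar\tau_a\bar f_a+O(\eta)$. Therefore

$$(1-\beta_a\bar f_a)\,\bar\tau_a=\alpha_a+O(\eta). \tag{10}$$

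In particular, $1-\beta_a\bar f_a\ge c$ and $\bar\iota_a\ge c$.

*Step 2: time shifts.* Let $\phi$ be any of the maps $T_a$ or $\Gamma_j$, and let $\bar\phi$ be its barred version. These maps move time by at most $R=M\max_p|p|$, where $|p|$ is the number of links of $p$. Over a distance $R+1$, the weight $\omega$ changes by a factor $1+O(\eta)$. Define

$$\operatorname{osc}f(t)=\sup_{|s-t|\le R+1}|f(s)-f(t)|.$$

The Cauchy–Schwarz inequality and a change of variables give

$$\|\operatorname{osc}f\|\le K\|f'\|,\qquad \|f(\phi)\,\phi'\|\le K\|f\|. \tag{11}$$

With $a=a_j$, we have

$$\delta\Gamma_j-\delta\Gamma_{j-1}=\delta\tau_a(\Gamma_{j-1})+\big[\bar\tau_a(\Gamma_{j-1})-\bar\tau_a(\bar\Gamma_{j-1})\big],$$

and the bracket is at most $\eta|\delta\Gamma_{j-1}|$ in absolute value. Let $\theta=\sum_a(|\delta\tau_a|+\operatorname{osc}\delta\tau_a)$, so that $\|\theta\|\le KN$. By induction on $j$, $|\delta\phi(s)|\le K\theta(t)$ whenever $|s-t|\le1$. Hence

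$$\|\delta\Gamma_j\|\le KN,\qquad \|\delta\Gamma_j-\delta\Gamma_{j-1}-\delta\tau_{a_j}\|\le KY_1. \tag{12}$$

We next claim that

$$\|g(\phi)-g(\bar\phi)\|\le K\|g'\|_*\,N . \tag{13}$$

On $[k,k+1]$, the difference is at most $|\delta\phi|$ times the Hardy–Littlewood maximal function of $g'1_{[k,k+1+R]}$, evaluated at $\bar\phi$. The maximal operator is bounded on $L^2$, and $\bar\phi'\ge1/2$. So the integral of the squared difference over $[k,k+1]$ is at most $K\|g'\|_*^2\int_k^{k+1}\theta^2$. Multiplying by $\omega(k)$ and summing over the integers $k$ proves (13).

Differentiating (1) gives

$$\delta\Gamma_j'=\delta\tau_a'(\Gamma_{j-1})\Gamma_{j-1}'+\big[\bar\tau_a'(\Gamma_{j-1})-\bar\tau_a'(\bar\Gamma_{j-1})\big]\Gamma_{j-1}'+\bar T_a'(\bar\Gamma_{j-1})\,\delta\Gamma_{j-1}' .$$

By (11), (13) and induction,

$$\|\delta\Gamma_j'\|\le KY_1. \tag{14}$$

Since $\lambda\eta\le1$, the bounds (12) and (14) prove (9).

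From (2),

$$\delta q_j(\Gamma_j)\,\bar\Gamma_j'=\delta h_p-q_j(\Gamma_j)\,\delta\Gamma_j'-\big[\bar q_j(\Gamma_j)-\bar q_j(\bar\Gamma_j)\big]\bar\Gamma_j' .$$

The right side has norm at most $K(N+Z)$. Also $\|\delta q_j\|\le K\|\delta q_j(\Gamma_j)\|$, because $\Gamma_j'\le K$. Where $\ell_a>0$ we have $\delta\tau_a\ge1$, so $\ell_a\le K\min(|\delta\tau_a|,\delta\tau_a^2)$. By (5), $\delta\iota_a=\delta\tau_a'-\beta_a\delta u_a+\ell_a$. We conclude that

$$\|\delta q_j\|+\|\delta\iota_a\|\le K(N+Z). \tag{15}$$

*Step 3: the derivative term splits over links.* Let $\xi_a=\log(T_a'/\bar T_a')$. By Lemma 1 it is bounded and has compact support. Note that $e^{\xi_a}-1=\delta\tau_a'/\bar T_a'$. For a fixed route, put

$$G_j=\prod_{i\le j}\bar T_{a_i}'(\Gamma_{i-1}),\qquad \rho_j=\frac{\Gamma_j'}{G_j}=\exp\sum_{i\le j}\xi_{a_i}(\Gamma_{i-1}).$$

Then $G_j=1+O(\eta)$, and $\|G_j-\bar\Gamma_j'\|\le K\eta N$ by (13). With (14), this gives $\|\rho_m-1\|\le KN$. It follows that

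$$\delta C_p'-(\rho_m-1)=(G_m-1)(\rho_m-1)+(G_m-\bar\Gamma_m')$$

has norm at most $K\eta N$.

We use $\rho_m-1\ge\log\rho_m$ against $h_p$, and $\rho_m-1=\sum_j(\rho_j-\rho_{j-1})$ against $\bar h_p$. This gives

$$\delta h_p\,(\rho_m-1)\ \ge\ \sum_j\Big[(q_{j-1}\xi_{a_j})(\Gamma_{j-1})-\frac{\bar h_p}{G_{j-1}}\,(e^{\xi_{a_j}}-1)(\Gamma_{j-1})\Big]\Gamma_{j-1}' .$$

Since $\bar h_p/\bar\Gamma_{j-1}'=\bar q_{j-1}(\bar\Gamma_{j-1})$, (13) shows that $\bar h_p/G_{j-1}$ differs from $\bar q_{j-1}(\Gamma_{j-1})$ by at most $K\eta N$ in norm. We make this replacement, bound its effect by (11), and change variables:

$$\langle\delta h_p,\delta C_p'\rangle\ge\sum_j\int\omega(\Gamma_{j-1}^{-1})\,F_{p,j}-K\eta(N+Z)^2,\qquad F_{p,j}=q_{j-1}\xi_{a_j}-\bar q_{j-1}(e^{\xi_{a_j}}-1).$$

Write $\xi=\xi_{a_j}$, so that $F_{p,j}=\delta q_{j-1}(e^\xi-1)-q_{j-1}(e^\xi-1-\xi)$. We have $q_{j-1}=q_j(T_{a_j})T_{a_j}'\le Ke^\xi$ and $0\le e^\xi(e^\xi-1-\xi)\le(e^\xi-1)^2$. Hence

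$$|F_{p,j}|\le K\big(\delta q_{j-1}^2+(\delta\tau_{a_j}')^2\big).$$

By (15), replacing $\omega(\Gamma_{j-1}^{-1})$ by $\omega$ costs at most $K\eta(N+Z)^2$. After summing over routes, only aggregated inflows remain:

$$\langle\delta h,\delta C'\rangle\ge\sum_a\int\omega F_a-K\eta(N+Z)^2,\qquad F_a=u_a\xi_a-\bar u_a(e^{\xi_a}-1). \tag{16}$$

*Step 4: one link.* If $\beta_a=0$, then $\delta\tau_a=F_a=0$. Let $\beta_a>0$ and drop the index $a$. Define

$$\Phi(x,y)=x\log\frac xy-x+y,\qquad \Psi=\Phi(\iota,\bar\iota),\qquad \chi=\log\frac{\bar\iota(T)}{\bar\iota(\bar T)} .$$

The first identity in (5) gives

$$\beta F=\Phi(T',\bar T')+\ell\xi-\big[\iota\xi-\bar\iota(e^\xi-1)\big].$$

The second identity in (5) gives

$$\Psi-\Psi(T)T'=\iota(\xi+\chi)+\bar\iota-\bar\iota(T)T',\qquad \bar\iota\,e^\xi=\bar\iota(T)T'e^{-\chi}.$$

Combining these, we obtain the exact identity

$$\beta F=\Phi(T',\bar T')+\ell\xi+\big[\Psi(T)T'-\Psi\big]+\delta\iota(T)T'\chi+\bar\iota(T)T'(e^{-\chi}-1+\chi). \tag{17}$$

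We integrate its five terms against $\omega$.

- The first gives at least $c\|\delta\tau_a'\|^2$, because $\Phi(x,y)\ge(x-y)^2/(2\max(x,y))$.
- The second gives at least $-K\eta X^2$, because $T'=1$ and $|\xi|\le K\eta$ where $\ell>0$.
- The third gives $\int(\omega(T^{-1})-\omega)\Psi\ge-K\eta\|\delta\iota\|^2$, because $0\le\Psi\le\delta\iota^2/\bar\iota$.
- The fourth gives at least $-K\eta N\|\delta\iota\|$, by (11) and by (13) with $g=\log\bar\iota$.
- The fifth is nonnegative.

With (15) and (16), this proves

$$\langle\delta h,\delta C'\rangle\ge cY^2-K\eta(N+Z)^2. \tag{18}$$

*Step 5: the undifferentiated term.* By (12),

$$\langle\delta h,\delta C\rangle=\sum_a\langle\delta f_a,\delta\tau_a\rangle+O(Y_1Z).$$

Fix $a$ with $\beta_a>0$ and let $\varphi=\delta\tau_a/\tau_a$. Then $|\varphi|\le K$ and $\|\varphi\|\le KX$. Also $\varphi'=(\bar\tau_a\delta\tau_a'-\bar\tau_a'\delta\tau_a)/\tau_a^2$ has norm at most $KY_1$.

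A vehicle that departs at $t$ occupies link $a_j$ from $\Gamma_{j-1}(t)$ to $\Gamma_j(t)$. By Fubini's theorem,

$$\langle\delta x_a,\varphi\rangle=\sum_{(p,j):\,a_j=a}\int\Big[\delta h_p\int_{\Gamma_{j-1}}^{\Gamma_j}\omega\varphi+\bar h_p\Big(\int_{\bar\Gamma_j}^{\Gamma_j}\omega\varphi-\int_{\bar\Gamma_{j-1}}^{\Gamma_{j-1}}\omega\varphi\Big)\Big]dt .$$

In each inner integral, $\omega\varphi$ differs from its value at $t$ by at most $K\omega(\operatorname{osc}\varphi+\eta|\varphi|)$, evaluated at $t$. Thus, up to $O(Y_1(N+Z))$, the right side equals

$$\sum_{(p,j):\,a_j=a}\big\langle\varphi,\ \delta h_p\,\tau_a(\Gamma_{j-1})+\bar h_p(\delta\Gamma_j-\delta\Gamma_{j-1})\big\rangle .$$

Since $\operatorname{osc}\tau_a\le K\eta+\operatorname{osc}\delta\tau_a$, we have $\|\varphi\operatorname{osc}\tau_a\|\le KY_1$. Using this and (12), we get

$$\langle\delta x_a,\varphi\rangle=\langle\delta f_a,\delta\tau_a\rangle+\langle\bar f_a\,\delta\tau_a,\varphi\rangle+O(Y_1(N+Z)).$$

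On the other hand, $\beta_a\delta x_a=\delta\tau_a+\zeta$, where $\zeta(t)=\int_{T_a^{-1}(t)}^t\ell_a\in[0,K]$. If $\zeta(t)>0$, then $\delta\tau_a\ge1$ somewhere in $[t-M,t]$, and so

$$\delta\tau_a(t)\ge1-\operatorname{osc}\delta\tau_a(t)\ge-(\operatorname{osc}\delta\tau_a(t))^2 .$$

Hence $\langle\zeta,\varphi\rangle\ge-KY^2$, and

$$\langle\delta f_a,\delta\tau_a\rangle\ge\int\omega\Big(\frac1{\beta_a}-\bar f_a\Big)\frac{\delta\tau_a^2}{\tau_a}-KY_1(N+Z).$$

By (10), summing over links yields

$$\langle\delta h,\delta C\rangle\ge cX^2-KY_1(N+Z). \tag{19}$$

*Step 6: conclusion.* Add $\lambda$ times (18) to (19). Use $\lambda\eta=1/\lambda$, and apply Young's inequality to the term $KY(N+Z)$. This gives

$$\langle\delta h,\Lambda\,\delta C\rangle\ge cX^2+\frac{c\lambda}{2}Y^2-\frac K\lambda(X^2+Y^2+Z^2).$$

For large $\lambda$ this is (8). □

### 3.2 Solution Existence, Uniqueness and Stability

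From now on, constants may also depend on $\kappa$ and on the law of $\varepsilon$. They do not depend on $\sigma$.

**Theorem 2** Assume (A1), and fix the network, $D$ and $\kappa$. There is $M_0$ such that, for each $M\ge M_0$, there are $c,K>0$ with the following property. Let $0<\sigma\le1$, and let $d$ be an admissible Lipschitz demand that satisfies (A2) and

$$|d_w'(t)|\le c\,\sigma^6\qquad\text{for all }w\text{ and almost all }t. \tag{20}$$

(a) There is exactly one DUE $\bar h$ whose link travel times are at most $M$.

(b) Let $\tilde d$ be any admissible demand, and let $\tilde h$ be any DUE for $\tilde d$ with link travel times at most $M$. Then for every $t_0$,

$$\int_{t_0}^{t_0+1}|\tilde h-\bar h|^2+|\tilde\tau(t_0)-\bar\tau(t_0)|^2\le\frac K{\sigma^2}\int e^{-c\sigma^2|t-t_0|}\,|\tilde d-d|^2\,dt .$$

(c) Suppose that each OD pair has a route on which all $\beta_a=0$. Then (A2) always holds, and $M_0$ can be chosen so that every DUE for an admissible demand has link travel times at most $M_0$. Parts (a) and (b) then apply to all equilibria.

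We first fix the parameters and prove two lemmas. Choose $L=L_0/\sigma$ so that the Hessian of $\sum_wd_wW_w$ has norm at most $L$ whenever $0\le d_w\le D$. Put

$$\lambda=\frac{\max(\lambda_0,\,8K_0L_0)}{\sigma},\qquad \mu=\frac{c_0}{4K_0\lambda},\qquad \eta_1=c_1\sigma^4. \tag{21}$$

Thus $2K_0/\lambda\le1/(4L)$. The constant $c_1$ will be small; in particular, $\eta_1\le\lambda^{-2}$.

In both lemmas, $\bar h$ is an $\eta_1$-slow DUE for an admissible Lipschitz demand $d$ with $|d_w'|\le\eta_1$. For a vector $z$ indexed by routes, define

$$b(t,z)=\sum_wd_w(t)\Big[W_w(\bar C(t))+\nabla W_w(\bar C(t))\cdot z-W_w(\bar C(t)+z)\Big],\qquad g(t,z)=\nabla_zb(t,z).$$

So $g(t,z)$ is $\bar h(t)$ minus the flow chosen at the costs $\bar C(t)+z$.

The function $b(t,\cdot)$ is convex and has an $L$-Lipschitz gradient. It therefore satisfies the standard inequality

$$b(t,\hat z)\ge b(t,z)+g(t,z)\cdot(\hat z-z)+\frac1{2L}|g(t,\hat z)-g(t,z)|^2 . \tag{22}$$

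Both $b$ and $g$ vanish at $z=0$. For a function $z(t)$, write $g(z)$ for $t\mapsto g(t,z(t))$, and put $B(z)=\int\omega\,b(t,z(t))\,dt$.

**Lemma 2** If $c_1$ is small enough, every bounded Lipschitz function $z$ satisfies

$$\langle g(z),\Lambda z\rangle\ge\frac12B(z)+\frac1{2L}\|g(z)\|^2-\frac\mu2\|z\|^2 .$$

**Proof.** Taking $\hat z=0$ in (22) gives $\langle g(z),z\rangle\ge B(z)+\|g(z)\|^2/(2L)$.

Next consider $\partial_tb$. Differentiating $d_w$ produces $d_w'$ times a Taylor remainder of $W_w$. Differentiating $\bar C$ produces

$$d_w\big[\nabla W_w(\bar C)+\nabla^2W_w(\bar C)z-\nabla W_w(\bar C+z)\big]\cdot\bar C'.$$

Since $|\bar C'|\le K\eta_1$, we get $|\partial_tb|\le K\eta_1\sigma^{-2}|z|^2=Kc_1\sigma^2|z|^2$. The demand has compact support, so integration by parts gives

$$\lambda\langle g(z),z'\rangle=-\lambda\int\omega'\,b-\lambda\int\omega\,\partial_tb\ \ge\ -\frac1\lambda B(z)-Kc_1\lambda\sigma^2\|z\|^2 .$$

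By (21), $Kc_1\lambda\sigma^2\le\mu/2$ when $c_1$ is small, independently of $\sigma$. Adding the two estimates proves the lemma. □

**Lemma 3** Every capped DUE $h$ for an admissible demand $\tilde d$ satisfies

$$\|\delta h\|^2+\mathcal E\le K\sigma^{-2}\|\tilde d-d\|^2 .$$

**Proof.** Let $z=\delta C$ and $g=g(z)$. By (6), $\|\delta h+g\|\le\|\tilde d-d\|$. Theorem 1 and Lemma 2 give

$$c_0\mathcal E\le\frac1{4L}\big(\|g\|^2+\|\tilde d-d\|^2\big)-\frac1{2L}\|g\|^2+\frac\mu2K_0\mathcal E+\|\tilde d-d\|\sqrt{K_0\lambda\mathcal E}.$$

Since $\mu K_0\le c_0/4$, it follows that $\mathcal E+\|g\|^2/L\le K\lambda\|\tilde d-d\|^2$. Both $L$ and $\lambda$ are constant multiples of $1/\sigma$, which gives the claim. □

**Proof of Theorem 2.** For (a) and (b), it suffices to construct one $\eta_1$-slow DUE for $d$. Lemma 3 then gives (b), because $|\delta\tau(t_0)|^2\le K\mathcal E$. Taking $\tilde d=d$ gives (a).

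We first prove two a priori bounds. Let $\bar h$ be an $\eta_1$-slow DUE for the demand $sd$, where $0\le s\le1$. This demand also satisfies (A2) and (20).

*Bound on travel times.* A chosen route costs at most $2\varepsilon^*$ more than the best route. Also $\bar C_p(t)=\sum_{a\in p}\bar\tau_a(t)+O(\eta_1)$. Comparing $\bar h(t)$ with the splitting in (A2) gives, for small $c_1$,

$$\sum_a(\bar f_a-f_a^*)\,\bar\tau_a\le1+\sum_w2D\,\mathbb E\varepsilon^* .$$

By (10), again for small $c_1$, a term with $\beta_a>0$ is at least $(\kappa\bar\tau_a-\alpha_a-1)/\beta_a$. A term with $\beta_a=0$ is at least $-\alpha_a\sum_wD$. Hence $\bar\tau_a\le M_0-2$ for all $a$, for a number $M_0$ that does not depend on $M$.

*Bound on derivatives.* The translate $\bar h(\cdot+r)$ is a DUE for the demand $sd(\cdot+r)$. Apply Lemma 3 to it, divide by $r^2$, and let $r\to0$. Since $\int\omega=2\lambda^2$ and $t_0$ is arbitrary,

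$$\|\bar h'\|_*+\|\bar\tau'\|_*+\|\bar\tau''\|_*\le K\sigma^{-2}\|d'\|_\infty\le\eta_1/2,$$

provided that the constant in (20) is small enough.

*Existence.* Let $I$ be a compact interval containing the support of $d$. For $s\in[0,1]$ and a route vector $y\in H^1(I)$, put $h_p=s\,d_w\,\partial_pW_w(y)$ on $I$, and $h=0$ elsewhere. Let $\mathcal F(s,y)\in H^1(I)$ be the route travel times of the uncapped loading of $h$. By Lemma 1(b), $\mathcal F$ is continuous.

Let $\Omega$ be the set of $(s,y)$ for which $\|y\|_{H^1}<r_0$, $\max_{a,t}\tau_a(t)<M-1$, and (7) holds strictly with $\eta=\eta_1$. This set is bounded, and it is relatively open by Lemma 1(b). On its closure, $h$ is $\eta_1$-slow. There $\mathcal F$ is bounded in $H^2(I)$ by a number independent of $r_0$, so $\mathcal F$ is compact. Choose $r_0$ larger than that number.

By the two a priori bounds, no solution of $y=\mathcal F(s,y)$ lies on the boundary of $\Omega$. At $s=0$, the slice of $\Omega$ is the whole ball, and $\mathcal F$ is a constant inside it. The Leray–Schauder degree is therefore 1. It is unchanged along compact homotopies without boundary fixed points (*17*), so there is a fixed point at $s=1$. This is the required DUE.

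For (c), sending all demand along the constant routes verifies (A2). Let $C^0$ bound their travel times. In any DUE, a route with $C_p>r$ is chosen with probability at most $\mathbb P(C^0+2\varepsilon^*>r)$. A vehicle that departed at $t-r$ is still traveling at time $t$ only if $C_p(t-r)>r$. Therefore

$$x_a(t)\le\sum_pD\int_0^\infty\mathbb P(C^0+2\varepsilon^*>r)\,dr=\sum_pD\,(C^0+2\,\mathbb E\varepsilon^*).$$

By (3), this bounds all link travel times, and we enlarge $M_0$ accordingly. □

Part (b) also justifies rolling horizon computation in this regime. Cutting off the demand outside a window changes the equilibrium at the center of the window by an amount that is exponentially small in the window length.

## 4. Solution algorithm

Ordinary cost averaging keeps a vector $y$ of anticipated route costs and moves it in the direction $C-y$. Theorem 1 suggests the direction $\Lambda(C-y)$ instead. The fixed points are the same, because $\Lambda$ is injective on bounded functions. Treating $y$ implicitly avoids any numerical differentiation.

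**Algorithm FA (filtered averaging)**

Step 1. Initialization. Choose a bounded measurable $y^0$ and a step size $\gamma>0$. Take $\lambda$ from (21).

Step 2. Main Loop. For $n=0,1,2,\dots$:

Step 2.1 Route choice. Set $h_p^n=d_w\,\partial_pW_w(y^n)$.

Step 2.2 Loading. Compute $\tau^n$ and $C^n$ from the capped loading of $h^n$.

Step 2.3 Update. Set

$$y^{n+1}(t)=C^n(t)+\frac1{\gamma\lambda}\int_0^\infty e^{-(1+\gamma)s/(\gamma\lambda)}\,(y^n-C^n)(t-s)\,ds. \tag{23}$$

The kernel in (23) has mass $1/(1+\gamma)$. The only difference from ordinary averaging is that the old residual $y^n-C^n$ is taken from earlier departure times.

**Theorem 3** Under the hypotheses of Theorem 2, there is a constant $\gamma_0>0$ with the following property. For $0<\gamma\le\gamma_0\sigma^2$ and every bounded measurable $y^0$,

$$\|h^n-\bar h\|_*+\|\tau^n-\bar\tau\|_\infty\le K\sigma^{-3}\,\|y^0-\bar C\|_\infty\,(1+\gamma/2)^{-n/2}.$$

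Here $\bar h$ is the DUE of Theorem 2 for the uncapped model (1)–(3). Neither $K$ nor $\gamma_0$ depends on the horizon.

**Proof.** Put $z^n=y^n-\bar C$, $e^n=C^n-\bar C$ and $g^n=g(z^n)=\bar h-h^n$. Let $\mathcal E_n$ be the value of $\mathcal E$ for $h^n$, and let $\Delta=\|g^{n+1}-g^n\|$.

The integral term $r$ in (23) solves $r+\gamma\Lambda r=y^n-C^n$. Hence $z^{n+1}$ is bounded and Lipschitz, and

$$z^{n+1}-z^n=\gamma\,\Lambda e^n-\gamma\,\Lambda z^{n+1}. \tag{24}$$

By (22),

$$B(z^{n+1})-B(z^n)\le\gamma\langle g^{n+1},\Lambda e^n\rangle-\gamma\langle g^{n+1},\Lambda z^{n+1}\rangle-\frac{\Delta^2}{2L}.$$

Theorem 1 applies to $h^n$ however irregular it is. With $\|g^n\|^2\le2\|g^{n+1}\|^2+2\Delta^2$, it gives

$$\langle g^{n+1},\Lambda e^n\rangle\le-c_0\mathcal E_n+\frac{\|g^{n+1}\|^2+\Delta^2}{4L}+\Delta\sqrt{K_0\lambda\mathcal E_n}.$$

Choose $\gamma_0$ so that $\gamma\le\min\{1,\ c_0/(2K_0L\lambda)\}$. The terms containing $\Delta$ then sum to at most

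$$\gamma\Delta\sqrt{K_0\lambda\mathcal E_n}-\frac{\Delta^2}{4L}\le\gamma^2LK_0\lambda\mathcal E_n\le\frac{\gamma c_0}2\mathcal E_n .$$

Applying Lemma 2 to $z^{n+1}$, we obtain

$$B(z^{n+1})-B(z^n)\le-\frac\gamma2B(z^{n+1})-\frac{\gamma c_0}2\mathcal E_n+\frac{\gamma\mu}2\|z^{n+1}\|^2 . \tag{25}$$

Next, $\langle z,\Lambda z\rangle=\|z\|^2-\frac\lambda2\int\omega'|z|^2\ge\frac34\|z\|^2$ for bounded Lipschitz $z$. Pairing (24) with $2z^{n+1}$ and using (9) gives

$$\|z^{n+1}\|^2-\|z^n\|^2\le2\gamma K_0\lambda\mathcal E_n-\gamma\|z^{n+1}\|^2 . \tag{26}$$

Let $V_n=B(z^n)+\mu\|z^n\|^2$. When $\mu$ times (26) is added to (25), the terms in $\mathcal E_n$ cancel by (21). This leaves

$$(1+\gamma/2)\,V_{n+1}\le V_n .$$

It remains to convert this into the stated bound. We have $V_0\le K\sigma^{-3}\|z^0\|_\infty^2$. Inequality (22) with $z=0$ gives $\|g^n\|^2\le2LV_n$. Inequalities (8) and (9) give $\mathcal E_n\le K\lambda\|g^n\|^2$. Taking the supremum over $t_0$ completes the proof. □

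## 5. Examples

### 5.1 Why the Time Derivative Is Needed

The following linearized calculation is an illustration and is not used in any proof. Consider one link with steady inflow $q$, load $\rho=\beta q\in(0,1)$ and travel time $\tau$. Put $S=e^{-ik\tau}$. An inflow perturbation $e^{ikt}$ changes the travel time by $J(k)e^{ikt}$, where

$$J=\frac{\beta(1-S)}{ik(1-\rho S)},\qquad \operatorname{Re}J=\frac{\beta(1-\rho)\sin k\tau}{k\,|1-\rho S|^2},\qquad \operatorname{Re}(ikJ)=\frac{\beta(1+\rho)(1-\cos k\tau)}{|1-\rho S|^2}.$$

The first real part changes sign at every load. The second is never negative.

On two such links in parallel with logit choice, ordinary averaging multiplies this mode by $1-\gamma-\gamma qJ/\sigma$. If $q\operatorname{Re}J<-\sigma$, the modulus exceeds 1 for every step size. So constant demand does not make the usual iteration stable, and Theorem 3 does not follow from the static theory.

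The calculation also explains why we omit the inflow term of (*3*). Adding $\beta^uu$ to the travel time adds $\beta^u\rho k\sin(k\tau)/|1-\rho S|^2$ to $\operatorname{Re}(ikJ)$. This is unbounded below in $k$ for every $\beta^u>0$.

### 5.2 Why Perception Errors Are Needed

**Proposition 1** There is a network with the following property. For every $0<\eta<1/28$, some demand with $d_w\le2\eta$ and $|d_w'|\le4\eta$ has two deterministic equilibria with different link travel times, all at most 101. Under (A1), the same holds for (6) whenever $\sigma\le c\eta$.

**Proof.** Take 14 OD pairs $i$, with starting times $t_i$ in three groups:

$$\{0,2,4,6\},\qquad\{20,22,24,26,28,30\},\qquad\{44,46,48,50\}.$$

The demand of pair $i$ is a symmetric tent of mass $\eta$ on $[t_i,t_i+1]$.

There are two identical sides, each with two links that have $\alpha=34$ and $\beta=1$. Each pair has one route on each side. This route consists of the first link, a private link of constant time $101-2t_i$, the second link, and a private exit link of constant time 1. The pulses reach the second link in reverse order, with the same spacings.

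The delay on a link is at most $14\eta<1/2$. Two pulses in the same or adjacent groups start between 2 and 30 time units apart. So on exactly one of the two links, a traveler of one pulse finds all the mass that the other pulse sends to that side. On the other link it finds none. Pulses of the two outer groups start at least 38 units apart and never meet. A traveler's own pulse adds between 0 and $2\eta$ to the route travel time.

Send the outer groups to one side and the middle group to the other. An outer traveler has delay at most $5\eta$, against $6\eta$ on the other side. A middle traveler has delay at most $7\eta$, against $8\eta$. This is an equilibrium, and so is its mirror image.

For $\sigma>0$, consider the flows that meet the demand and put at least 99% of it on the designated sides at all times. They form a closed convex set in $L^2$. For each of them, the designated side is better by at least $\eta/2$. By Markov's inequality, the right side of (6) maps this set into itself when $\sigma\le c\eta$.

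This map is continuous, because route travel times for affine links depend continuously in $L^2$ on the flows (*18*). Its image is uniformly Lipschitz by Lemma 1. Schauder's theorem gives a DUE in the set, and its mirror image is another DUE. At time 10, the first link of a given side holds at least $3.96\eta$ vehicles in one of them and at most $0.04\eta$ in the other. □

## 6. Conclusions and future research

For affine volume-delay links with exact flow propagation, the operator $C+\lambda\,dC/dt$ can take the place of a monotone cost operator near slowly varying flows. The reason is that vehicles and idle capacity are transported by the same law, which gives the entropy identity (17) on each link. For smooth route choice and slowly varying demand within capacity, this yields a globally convergent algorithm on every network. It also yields uniqueness and exponential decay of perturbations among equilibria with bounded travel times.

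Three questions remain open. The first is the true threshold for the rate of demand change, which in the worst case lies between the orders $\sigma^6$ and $\sigma$. The second is whether equilibria with very large delays can coexist with the one found here when no uncongestible alternative is available. The third is whether (8) survives time discretization and extends to nonlinear travel time functions.
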